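# Model Selection with an Accumulating List of Control Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider selection among finitely many regressors when further regressors, kept in every fit, are added as the sample grows. The true model is finite and the eigenvalues of $X_n'X_n/n$ lie in $[a_1,a_2]$. The leverages decay faster than every power of $\log n$, and the errors are independent, centered and uniformly nondegenerate, with bounded moments of order $q>2$.

If $a_2/a_1<1/\sin^2(\pi/q)$, every penalty with $C_n/\log\log n\to\infty$ and $C_n/n\to0$ is strongly consistent. If $a_2/a_1>1/\sin^2(\pi/q)$, there are designs and error laws for which a strongly consistent penalty must exceed a power of $n$ infinitely often, and we find the worst-case exponent. With three moments the critical ratio is $4/3$.

We then give a data-oriented penalty that is strongly consistent for every $a_2/a_1$ and whose order in probability is arbitrarily close to $\log\log n$. For sub-Gaussian errors we also treat leave-one-out selection among all the regressors.

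*AMS Subject Classification:* 62J05, 60F15.

*Key Words and Phrases:* Condition number, Data-oriented penalty, Law of the iterated logarithm, Linear regression, Strong consistency.

## 1 Introduction

Let observations arrive one at a time from the model

$$y_i=\sum_{j\ge1}x_{ij}\beta_j+e_i,\qquad i=1,2,\ldots,\tag{1.1}$$

where the $x_{ij}$ are known constants and only finitely many $\beta_j$ are nonzero. At sample size $n$ the first $p_n$ regressors are fitted, with $n\times p_n$ design matrix $X_n$. Throughout, $p_n$ is nondecreasing, $\limsup p_n/n<1$, and the fitted regressors eventually include all those with $\beta_j\ne0$.

The first $p$ regressors, $p$ fixed, are the *candidates*. The others are *controls*, such as series terms or group effects, and are never deleted. We wish to find $M_0=\{j\le p:\beta_j\neq0\}$. A rule is strongly consistent if, almost surely, it returns $M_0$ for all large $n$.

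The case $p_n=p$ is well understood. Hannan and Quinn (1979) found the minimal penalty rate $\log\log n$ for autoregression; for regression see Rao and Wu (1989) and Suzuki (2010). Bai, Rao and Wu (1997), referred to below as BRW, proved strong consistency of three criteria whenever

$$C_n/n\to0,\qquad C_n/\log\log n\to\infty.\tag{1.2}$$

They assumed that the eigenvalues of $X_n'X_n/n$ lie in some interval $[a_1,a_2]$ with $a_1>0$, that the errors have bounded third moments, and that the columns satisfy a Lyapunov condition. They also proposed a penalty computed from the data.

For growing dimension, Bai, Choi, Fujikoshi and Hu (2023) proved strong consistency of a leave-one-out rule when the number of responses is proportional to $n$. With a single response and $q$ moments, summing Markov's inequality over $n$ justifies only penalties above $n^{2/q}$.

We ask whether the theorem of BRW survives the accumulation of controls. The answer depends on the numerical value of $a_2/a_1$, which plays no role in fixed dimension. With $q$ moments and small leverages, (1.2) remains sufficient when $a_2/a_1<1/\sin^2(\pi/q)$. Above this value it can fail by a power of $n$, and a suitable data-oriented penalty repairs the failure. We have not found this question in the literature.

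Two lines of work are closest to our proofs. Lai and Wei (1982) proved an iterated logarithm law for weighted sums under a hypothesis that ties the increments of the weights to the moments of the errors. Our task is to determine which increments least squares weights can have.

In numerical analysis, Feischl (2022) showed that the squared increments of $T$ nested, uniformly stable Galerkin approximations sum to $O(T^{1-\delta})$ for some $\delta>0$; see also Gantumur (2026) and Feischl and Niederkofler (2026). Lemma A.1 below is an estimate of this type for least squares residuals. Its proof uses the familiar coercivity of fractional derivatives (Ervin and Roop, 2006).

Section 2 gives the threshold, and Section 3 treats data-oriented penalties. Section 4 extends the selection to all $p_n$ regressors. Section 5 constructs the designs that show sharpness, and Section 6 contains comments. Technical lemmas are in the Appendix.

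## 2 Criteria with a Growing Number of Controls

We use the following assumptions. The letters $c$ and $K$ denote positive constants that may change from line to line.

ASSUMPTION 1. For all large $n$, the eigenvalues of $X_n'X_n$ lie in $[a_1n,a_2n]$, where $a_1>0$.

ASSUMPTION 2. The largest diagonal element $h_n$ of $X_n(X_n'X_n)^{-1}X_n'$ is $O((\log n)^{-A})$ for every $A>0$.

ASSUMPTION 3. The errors are independent with zero means, and for some $q>2$,
$$0<\nu^2\le Ee_i^2\le\sigma^2,\qquad E|e_i|^q\le\tau^q.$$

Assumptions 1 and 3, with $q=3$, are those of BRW. Assumption 2 is somewhat stronger than their Lyapunov condition. The counterexample of Theorem 2.2 satisfies both.

For $M\subset\{1,\ldots,p\}$, let $S_M$ be the residual sum of squares when the candidates in $M$ and all the controls are fitted. Write $S$ for the full fit and $\hat\sigma^2=S/(n-p_n)$. The criteria of BRW become

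1. $S_M+|M|C_n\hat\sigma^2$,
2. $S_M+|M|C_n$,
3. $n\log S_M+|M|C_n$.

Each can be minimized over a fixed family of sub-models that contains $M_0$ and the full model. Each also has a leave-one-out form, which retains $j$ if deleting it from the full model raises the criterion. "The criteria" means all of these rules.

Let $u_{jn}$ be the residual of the $j$th column of $X_n$ on the other columns. Put

$$w_{jn}=u_{jn}/|u_{jn}|,\qquad \xi_{jn}=w_{jn}'e=|u_{jn}|(\hat\beta_{jn}-\beta_j),$$

where $\hat\beta_{jn}$ is the least squares estimate and vectors are padded with zeros as needed. Under Assumption 1, $a_1n\le|u_{jn}|^2\le a_2n$.

Let $m_n$ be the number of distinct values of $p_t$ for $n/2\le t\le2n$, and define

$$s_0=\frac1\pi\arcsin\sqrt{a_1/a_2}.$$

Then $qs_0>1$ if and only if $a_2/a_1<1/\sin^2(\pi/q)$.

THEOREM 2.1. *Suppose that Assumptions 1 and 3 hold, and let $j\le p$.*

*(i) Suppose also that Assumption 2 holds, and that either $qs_0>1$ or $m_n$ is bounded. Then*
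$$\limsup_{n\to\infty}\ \xi_{jn}^2/\log\log n\le2\sigma^2\quad a.s.,$$
*and the criteria are strongly consistent under (1.2).*

*(ii) For every $\epsilon>0$, almost surely,*
$$\xi_{jn}^2=\begin{cases}O\big((\log n)^{2/q+\epsilon}\big),& qs_0>1,\\[2pt] O\big(m_n^{2(1/q-s_0)+\epsilon}(\log n)^{2/q+\epsilon}\big),& qs_0\le1.\end{cases}$$
*The criteria are strongly consistent if $C_n=o(n)$ and $C_n$ is of larger order than this bound for some $\epsilon>0$.*

If $p_n=O(n^\gamma)$ and $qs_0<1$, the bound in (ii) is $O(n^{2\gamma(1/q-s_0)+\epsilon})$ for every $\epsilon>0$. The next theorem shows that neither the threshold nor this exponent can be improved.

THEOREM 2.2. *Let $qs_0<1$, $0<\gamma<1$ and $0<\alpha<2\gamma(1/q-s_0)$. There are a design and i.i.d. symmetric errors satisfying Assumptions 1–3, with $p_n=O(n^\gamma)$ and $h_n=O(n^{-\epsilon})$ for some $\epsilon>0$, such that*
$$\limsup_{n\to\infty}\ \xi_{pn}^2/n^{\alpha}=\infty\quad a.s.$$
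*If $M_0=\{1,\ldots,p-1\}$ and $C_n=O(n^\alpha)$ a.s., then each of the criteria almost surely errs infinitely often.*

Theorem 2.2 is proved in Section 5. For Theorem 2.1 we need two lemmas.

LEMMA 2.1. *Under Assumptions 1 and 3, the criteria are strongly consistent for any positive penalty, random or not, such that $C_n/n\to0$ and $\max_{j\le p}\xi_{jn}^2/C_n\to0$ a.s.*

PROOF. The hypotheses give $\hat\beta_{jn}\to\beta_j$ for $j\le p$. Let $J$ be the set of candidates not in $M$. By Assumption 1,
$$a_1n\sum_{j\in J}\hat\beta_{jn}^2\le S_M-S\le a_2n\sum_{j\in J}\hat\beta_{jn}^2 .$$
If $M\supset M_0$, the right side is at most $(a_2/a_1)\sum_{j\in J}\xi_{jn}^2=o(C_n)$. Otherwise the left side eventually exceeds $cn$.

By Lemma A.4, $S/n$ and $\hat\sigma^2$ are bounded away from $0$ and $\infty$. Hence the same two estimates hold for $n\log(S_M/S)$. In each criterion the charge per variable has exact order $C_n$, and the conclusion follows.

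Next fix $0<s<s_0$, and choose $0<\delta<1$ with $(1+\delta)\sin^2\pi s<a_1/a_2$. Divide the sample sizes into *blocks* $B_1,B_2,\ldots$. These are the maximal runs on which $\lfloor\log n/\log(1+\delta)\rfloor$ and $\lfloor\log_2p_n\rfloor$ are both constant. Since $p_n\le n$ eventually,

$$k\le K\log n\qquad\text{for } n\in B_k \text{ and large } k.\tag{2.1}$$

LEMMA 2.2. *Suppose that Assumption 1 holds, $k$ is large and $2\le r\le1/s$. Let $W=\{w_{jn}:n\in B_k,\ p_n\ge j\}$, and let $m$ be the number of values of $p_n$ on $B_k$. For each $l\ge0$ there is a set $W_l\subset W$ within distance $2^{-l}$ of every point of $W$, with*
$$|W_l|\le D2^{lr},\qquad D=Km^{1-rs}.$$
*The constant $K$ does not depend on $j$, $k$ or $l$.*

PROOF. Let $N$ be the last element of $B_k$, and work in $\mathbb R^N$. Let $E_n$ be the span of the first $n$ coordinate vectors. Let $F_n$ be the span of the columns of $X_N$ with index at most $p_n$ and different from $j$. Both families increase with $n$. If $x$ is the $j$th column of $X_N$, then $u_{jn}$ is the projection of $x$ on $E_n\cap F_n^\perp$.

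A vector $f\in F_n$ with coefficient vector $v$ has $|f|^2\le a_2N|v|^2$. Its first $n$ coordinates have squared length at least $a_1n|v|^2$. Therefore, for $g\in E_n^\perp$,
$$|f'g|\le\rho|f||g|,\qquad \rho^2=1-\frac{a_1}{(1+\delta)a_2}<\cos^2\pi s .$$
Lemma A.1 now bounds the sum of squared increments of $u_{jn}$ along any $n_0<\cdots<n_T$ in the block by $KT^{1-2s}|x|^2$.

While $p_n$ is constant, the spaces $E_n\cap F_n^\perp$ increase, so the increments of $u_{jn}$ are orthogonal. We may thus delete all but the first and last $n_t$ for each value of $p_n$ without changing the sum. At most $2m$ points remain. Since $|x|^2\le a_2N$ and $|u_{jn}|^2\ge a_1N/2$, normalization gives

$$\sum_{t=1}^T|w_{jn_t}-w_{jn_{t-1}}|^2\le K\min(T,m)^{1-2s}.\tag{2.2}$$

Let $n_0$ be the first time in the block with $p_n\ge j$. Let $n_t$ be the first time after $n_{t-1}$ at which $w_{jn}$ is farther than $2^{-l}$ from $w_{jn_{t-1}}$. The resulting points form $W_l$. By (2.2), the number $T$ of steps satisfies both $T\le K2^{l/s}$ and $T\le Km^{1-2s}2^{2l}$. A weighted geometric mean of these two bounds gives the assertion.

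Attach to each $v\in W_{l+1}$ a nearest point $\tilde v\in W_l$, and call $v-\tilde v$ a *link of level $l$*. Its length is at most $2^{-l}$. For large $l$ we have $W_l=W$. Following these attachments from $w\in W$ therefore gives points $w^{(l)}\in W_l$ with $|w-w^{(l)}|\le2^{1-l}$. Put

$$R_l(e)=\max_{w\in W}|(w-w^{(l)})'e|.$$

PROOF OF THEOREM 2.1. By Lemma 2.1, only the bounds on $\xi_{jn}$ need proof.

We begin with (ii). If $2\le r<q$ and $r\le1/s$, Lemma A.2(a) gives
$$P\Big(\max_{n\in B_k}|\xi_{jn}|^q>Dk^{1+\epsilon}\Big)\le Kk^{-1-\epsilon}.$$
By the Borel–Cantelli lemma and (2.1),
$$\xi_{jn}^2=O\big(m_n^{2(1-rs)/q}(\log n)^{2(1+\epsilon)/q}\big)\quad\text{a.s.}$$
If $qs_0>1$, take $1/q<s<s_0$ and $r=1/s$. Otherwise take $s$ close to $s_0$ and $r$ close to $q$. This proves (ii).

For (i), we can choose $r<q$ with $D$ bounded. Take $r=1/s$ as above if $qs_0>1$, and $r=2$ if $m_n$ is bounded. Put $b=2/(q-r)$ and $l_k=\lceil b\log_2k\rceil$. Lemma A.2(a) gives

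$$P(R_{l_k}(e)>1)\le Kk^{-2}.\tag{2.3}$$

Fix $\theta>0$ and an integer $l_0$. Let $v$ be a point of $W_{l_0}$ or a link of level $l$, where $l_0\le l<l_k$. Put $\lambda=1$ in the first case and $\lambda=2^{-l}$ in the second, so that $|v|\le\lambda$ and $\lambda\ge k^{-b}$. The number of these vectors is at most a fixed power of $k$.

The coordinates of $w_{jn}$ are bounded by $\sqrt{h_n}$. Hence Assumption 2 and (2.1) give $\sum_i|v_i|^q=O(k^{-A})$ for every $A$, uniformly in $v$.

Put $y=k^{-b-1}$ and $Y_i=v_ie_i1(|v_ie_i|\le y)$. Then
$$\sum_iP(Y_i\ne v_ie_i)\le\tau^qy^{-q}\sum_i|v_i|^q,\qquad \Big|\sum_iEY_i\Big|\le\tau^qy^{1-q}\sum_i|v_i|^q .$$
Both quantities remain $O(k^{-2})$ after summation over all $v$. Since $y/\lambda\le1/k$, Bernstein's inequality gives, for large $k$ and uniformly for $x=O(\log k)$,
$$P\Big(\Big|\sum_i(Y_i-EY_i)\Big|>\sigma\lambda\sqrt{2(1+\theta)x}\Big)\le2e^{-x}.$$

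Use $x=(1+\theta)\log k$ for the boundedly many points of $W_{l_0}$, and $x=2\log k+(r+1)l$ for the links of level $l$. The total exceptional probability is summable in $k$. Together with (2.3), this shows that almost surely, for large $k$,
$$\max_{n\in B_k}|\xi_{jn}|\le(1+\theta)\sigma\sqrt{2\log k}+K2^{-l_0}\sqrt{\log k+l_0}+2 .$$
Apply (2.1), and then let $\theta\to0$ and $l_0\to\infty$. This proves (i).

## 3 Data-Oriented Penalties

We first examine the penalty $C_n^{(R)}$ of BRW, computed from least squares estimates after the controls have been projected out. Their construction raises each estimated coefficient in absolute value to at least a constant $\kappa>0$, giving a vector $\bar\beta$. For each $h\le p$ it forms an artificial response from the first $h$ coordinates of $\bar\beta$ and the residual vector. It then finds the interval of penalties for which Criterion (1), over the nested sub-models, returns $h$. We allow the empty sub-model here. The midpoints of these intervals are averaged and divided by $1+\sqrt{\lfloor0.01n\rfloor}$.

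COROLLARY 3.1. *Let $q=3$. If $a_2/a_1<8+4\sqrt3$, the criteria with $C_n=C_n^{(R)}$ are strongly consistent under Assumptions 1 and 3. If $a_2/a_1>8+4\sqrt3$, they fail to be so in some model satisfying Assumptions 1–3.*

PROOF. The residual vector is orthogonal to all the regressors, so each interval has lower endpoint $0$. Dropping candidates from the first $h$ raises the artificial residual sum of squares by an amount between $a_1n\kappa^2$ and $a_2n|\bar\beta|^2$. Now $\bar\beta$ is bounded by Theorem 2.1(ii), and $\hat\sigma^2$ is controlled by Lemma A.4. Hence $C_n^{(R)}$ has exact order $\sqrt n$ almost surely.

By Theorem 2.1(ii) and Lemma 2.1, this order suffices if $s_0>1/12$. By Theorem 2.2, with $\gamma$ close to $1$, it does not suffice if $s_0<1/12$. Finally, $1/\sin^2(\pi/12)=8+4\sqrt3$.

A different use of the data removes the restriction on $a_2/a_1$. Let $\psi(x)=x^2\log^3(2+|x|)$. Choose constants $\omega_n$ with $\omega_n/\log\log n\to\infty$ and $\omega_n=O(\log n)$, and proceed as follows.

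1. Regress the observations on the first $\ell_n=\min(p_n,\lceil\log n\rceil)$ regressors, and call the residuals $\tilde e_1,\ldots,\tilde e_n$.
2. Compute $V_n=\max_{j\le p}\sum_{i\le n}w_{jn,i}^2\,\psi(\tilde e_i)$.
3. Put $C_n^{(D)}=\omega_n(1+V_n)$.

Thus $V_n$ is a slightly inflated version of the sandwich variance of White (1980). The construction needs no knowledge of $q$, $a_1$ or $a_2$.

THEOREM 3.1. *Under Assumptions 1–3, for every $q>2$ and every $a_2/a_1$, the criteria with $C_n=C_n^{(D)}$ are strongly consistent. Moreover, $C_n^{(D)}=O_P(\omega_n)$.*

In the model of Theorem 2.2, every strongly consistent nonrandom penalty has $\limsup C_n/n^\alpha=\infty$. By contrast, $C_n^{(D)}/\omega_n$ is bounded in probability along the whole sequence. The proof rests on the following self-normalized bound.

LEMMA 3.1. *Under Assumptions 1 and 3, for each $j\le p$,*
$$\xi_{jn}^2=O\Big(\log\log n\,\Big[1+\sum_{i\le n}w_{jn,i}^2\psi(e_i)\Big]\Big)\quad a.s.$$

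PROOF. Apply Lemma 2.2 with any $s<s_0$ and $r=1/s$, so that $D$ is bounded. Split the errors by size:
$$e_i^{(0)}=e_i1(|e_i|\le1),\qquad e_i^{(l)}=e_i1(2^{l-1}<|e_i|\le2^l),\quad l\ge1 .$$
Write $\bar e^{(l)}=e^{(l)}-Ee^{(l)}$ and $Q_l(w)=\sum_iw_i^2(e_i^{(l)})^2$. Then $e=\sum_l\bar e^{(l)}$ and $E(e_i^{(l)})^2\le K2^{-l(q-2)}$.

Apply Lemma A.3 to each $v\in W_{2l}$, with $Y_i=v_ie_i^{(l)}$ and $x$ a large constant multiple of $\sqrt{\log k+l}$. Outside an event of probability $O(k^{-2})$, for all $l$ and all such $v$,
$$|v'\bar e^{(l)}|\le K\sqrt{\log k+l}\,\big(2^{-l(q-2)/2}+Q_l(v)^{1/2}\big).$$

By Hoeffding's lemma, the coordinates of $\bar e^{(l)}$ are sub-Gaussian with parameter $2^l$. Lemma A.2(b), with $x=2\log k$, shows that outside another event of probability $O(k^{-2})$, for all $l$,
$$R_{2l}(\bar e^{(l)})\le K2^{-l}\sqrt{\log k+l}.$$
Also $Q_l(w^{(2l)})^{1/2}\le Q_l(w)^{1/2}+2^{1-l}$.

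Add these bounds over $l$, using $\log k+l\le(l+1)\log k$ for $k\ge3$. Almost surely, for large $k$ and all $w\in W$,
$$|w'e|\le K\sqrt{\log k}\,\Big(1+\sum_{l\ge0}\sqrt{(l+1)Q_l(w)}\Big).$$
By the Cauchy–Schwarz inequality, the square of the last sum is at most
$$K\sum_l(l+1)^3Q_l(w)\le K\sum_iw_i^2\psi(e_i).$$
The lemma follows from (2.1).

PROOF OF THEOREM 3.1. Let $\Pi$ be the projection on the first $\ell_n$ columns of $X_n$. For large $n$ these include the true regressors, so $\tilde e=e-\Pi e$. We have
$$|(\Pi e)_i|^2\le h_n|\Pi e|^2\le\frac{h_n}{a_1n}\sum_{j\le\ell_n}\Big(\sum_{t\le n}x_{tj}e_t\Big)^2 .$$
By Doob's inequality, the maximum of the last sum over $2^{k-1}<n\le2^k$ has expectation at most $Kk2^k$. Markov's inequality and the Borel–Cantelli lemma show that the sum is $O(n\log^3n)$ a.s. Assumption 2 then gives $\max_i|\tilde e_i-e_i|\to0$ a.s.

Consequently, for large $n$, $1+V_n$ lies between two constant multiples of
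$$U_n=1+\max_{j\le p}\sum_iw_{jn,i}^2\psi(e_i).$$
Lemma 3.1 gives $\max_{j\le p}\xi_{jn}^2=o(C_n^{(D)})$. Since $\max_{i\le n}|e_i|=O(n^{1/q+\epsilon})$ a.s. for every $\epsilon>0$, and $q>2$, we also have $C_n^{(D)}=o(n)$. Lemma 2.1 now yields strong consistency. The last assertion holds because $EU_n$ is bounded.

## 4 Extension to Selection among All the Regressors

The leave-one-out rule can be applied to all $p_n$ regressors, at the cost of $p_n+1$ residual sums of squares. For light-tailed errors, neither a bound on $a_2/a_1$ nor Assumption 2 is needed.

THEOREM 4.1. *Suppose that Assumption 1 holds, and that the errors are independent with $E\exp(te_i)\le\exp(\sigma^2t^2/2)$ for all real $t$. Then*
$$\limsup_{n\to\infty}\ \frac{\max_{j\le p_n}\xi_{jn}^2}{\log(p_n\log n)}\le2\sigma^2\quad a.s.$$
*Hence the leave-one-out form of Criterion (2), applied to all $p_n$ regressors, is strongly consistent for $\{j:\beta_j\ne0\}$ if*
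$$C_n=o(n),\qquad \liminf C_n/\log(p_n\log n)>2\sigma^2 .$$

PROOF. Use Lemma 2.2 with $r=1/s$. Let $P_k$ be the largest $p_n$ on $B_k$, so that $P_k\le2p_n$ there. Fix $\theta>0$ and $l_0$, and put $x=(1+\theta)\log(kP_k)$.

For each $j\le P_k$, apply a union bound to $W_{l_0}$ and Lemma A.2(b) to the remainder. Outside an event of probability $O(e^{-x})$, uniformly in $j$,
$$\max_{w\in W}|w'e|\le\sigma\sqrt{2x}+K\sigma2^{-l_0}\sqrt{x+l_0}.$$
Since $\sum_kP_ke^{-x}<\infty$, the first assertion follows from (2.1) on letting $\theta\to0$ and $l_0\to\infty$.

Deleting regressor $j$ raises $S$ by $(\beta_j|u_{jn}|+\xi_{jn})^2$. This equals $\xi_{jn}^2$ if $\beta_j=0$. It eventually exceeds $cn$ for each of the finitely many other $j$. This proves the second assertion.

REMARK. For $N(0,\sigma^2)$ errors we have $\hat\sigma^2\to\sigma^2$ a.s. The leave-one-out form of Criterion (1) with the BIC penalty $\log n$ is therefore strongly consistent whenever $p_n=O(n^\gamma)$ with $\gamma<1/2$. A union bound over $j$ and $n$ would require a penalty of about $2\log(np_n)$. The constant $2$ in the theorem is attained by the mean of a normal sample. It is also attained by orthogonal columns with normal errors when $\log p_n/\log\log n\to\infty$.

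## 5 A Least Favorable Design

This section proves Theorem 2.2. Choose $s\in(s_0,1/q)$, $q'>q$ and $0<\epsilon<1-\gamma$ such that

$$\alpha<2\gamma(1/q'-s)-\epsilon.\tag{5.1}$$

Put $d=1/2-s$, and let $Y_t$ be the $t\times t$ matrix with entries

$$Y_{il}=\frac{\sin\pi d}{\pi(i-l+d)}.$$

This is a classical Toeplitz matrix whose symbol has a jump; see Böttcher and Silbermann (1999).

LEMMA 5.1. *The singular values of $Y_t$ lie in $[\sin\pi s,1]$. The solution of $Y_t'\zeta=(1,\ldots,1)'$ has last coordinate $\zeta_t\ge ct^d$.*

PROOF. We have
$$(-1)^{k-l}Y_{kl}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm i(k-l)\phi}e^{\mathrm id\phi}\,d\phi .$$
The symbol $e^{\mathrm id\phi}$ has modulus $1$ and real part at least $\cos\pi d=\sin\pi s$. This proves the first assertion.

The rational function
$$1-\frac{\sin\pi d}{\pi}\sum_{i=1}^t\frac{\zeta_i}{i+d-z}$$
vanishes at $z=1,\ldots,t$ and tends to $1$ at infinity. It therefore equals $\prod_{l\le t}(l-z)/(l+d-z)$. Comparing residues at $z=t+d$ gives
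$$\zeta_t=\frac{\pi d}{\sin\pi d}\prod_{l=1}^{t-1}(1+d/l)\ge ct^d .$$

PROOF OF THEOREM 2.2. Since $s>s_0$, we can choose $0<\eta<\frac12\sin\pi s$ with
$$\Big(\frac{1+2\eta}{\sin\pi s-2\eta}\Big)^2<\frac{a_2}{a_1}.$$
We construct a design for which the singular values of $X_n/\sqrt n$ eventually lie in $[\sin\pi s-2\eta,\,1+2\eta]$. Multiplying it by a constant gives Assumption 1, and changes neither $w_{jn}$ nor $h_n$.

*Step 1: the construction.* When $P$ regressors are in use, a *filler row* has a single nonzero entry $\sqrt P$, whose position cycles through the $P$ columns. Any $t$ consecutive filler rows add $tI+O(P)$ to the Gram matrix. We start with the $p$ candidates and proceed in rounds.

In round $k$, with $P$ regressors in use, add filler rows up to a time $N$. Take $N$ so large that $\|X_N'X_N/N-I\|\le1/(k+1)$, and that $P$ and the squared lengths of all rows of $X_N$ are at most $N^\gamma$. We also require $N\ge 2^k$. Put
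$$m=\lfloor N^\gamma\rfloor,\qquad L=\lceil N^\epsilon\rceil,\qquad b=w_{pN}.$$

The next $mL=o(N)$ rows form $m$ consecutive groups of $L$ rows. The old regressors vanish on them. For $l=1,\ldots,m$, define a new control as follows.

- On the first $N$ rows it equals $\eta\sqrt{N/m}\,b$.
- On each row of group $i$ it equals $\sqrt{N/L}\,Y_{il}$.
- It joins the fit at time $n_l=N+lL$.

The next round begins after time $n_m$. By construction, $p_n\le2n^\gamma$ for large $n$.

*Step 2: the assumptions.* Let $N\le n\le n_m$. The entries of the new controls in the first $N$ rows form a matrix of norm at most $\eta\sqrt N$. If they are replaced by zeros, $X_n$ becomes block diagonal.

The old block has singular values $\sqrt N(1+o(1))$. If $t$ new controls have joined, the Gram matrix of the new block lies between $NY_t'Y_t$ and $NI$. By Lemma 5.1, the singular values of $X_n/\sqrt n$ therefore lie in
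$$[\sin\pi s-\eta-o(1),\ 1+\eta+o(1)].$$
During the subsequent filler rows, $X_n'X_n/n$ is, up to $o(1)$, a convex combination of $X_{n_m}'X_{n_m}/n_m$ and $I$. Thus the required bounds persist.

The new controls increase the squared length of an old row by at most $\eta^2Nb_i^2\le\eta^2Nh_N\le KN^\gamma$. Rows in the groups have squared length at most $N/L$, and the subsequent filler rows at most $2N^\gamma$. All these bounds are $O(N^{1-\epsilon})$. Hence $h_n=O(n^{-\epsilon})$, which implies Assumption 2.

*Step 3: the weight of the latest observation.* Let $g_i$ be the indicator vector of group $i$, divided by $\sqrt L$. The old columns other than the $p$th are orthogonal to $b$ and to every $g_i$. The residual of the $p$th column on them is a positive multiple of $b$.

At time $n_t$, the new controls span a hyperplane in the span of $b,g_1,\ldots,g_t$. It follows that
$$w_{pn_t}=\frac{b-\sum_{i\le t}z_ig_i}{\sqrt{1+|z|^2}},\qquad Y_t'z=\frac{\eta}{\sqrt m}(1,\ldots,1)'.$$
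Lemma 5.1 gives $|z|\le1$, and $z_t\ge cm^{d-1/2}=cm^{-s}$ for $m/2\le t\le m$. For these $t$, the coefficient of $e_{n_t}$ in $\xi_{pn_t}$ has absolute value at least $cm^{-s}L^{-1/2}$.

*Step 4: the errors.* Let the $e_i$ be i.i.d. and symmetric, with $P(|e_i|>x)=x^{-q'}$ for $x\ge1$. They satisfy Assumption 3.

Condition on $e_1,\ldots,e_{n_t-1}$. With probability at least $1/(2m)$, we have $|e_{n_t}|>m^{1/q'}$ and its contribution to $\xi_{pn_t}$ has the same sign as the rest of the sum. On this event,
$$\xi_{pn_t}^2\ge cm^{2/q'-2s}/L\ge c\,n_t^{2\gamma(1/q'-s)-\epsilon}.$$
These conditional probabilities add up to at least $1/4$ in each round. By Lévy's conditional Borel–Cantelli lemma, infinitely many of the events occur almost surely. The first assertion now follows from (5.1).

If $M_0=\{1,\ldots,p-1\}$, then $S_{M_0}-S=\xi_{pn}^2$. By Lemma A.4, $\hat\sigma^2$ is bounded and $n\log(S_{M_0}/S)\ge c\min(\xi_{pn}^2,n)$ eventually. Since $\alpha<1$, each criterion prefers the full model to $M_0$ infinitely often. This completes the proof.

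## 6 Discussions and Conclusions

Under Assumptions 1–3, the critical value of $a_2/a_1$ for (1.2) is $4/3$ with three moments, $2$ with four moments and $4$ with six. These are worst-case values: a particular design with a larger ratio may behave well. We have not determined whether (1.2) suffices at the critical value itself.

The failure cannot be seen at any single sample size, because $E\xi_{jn}^2\le\sigma^2$ for every $n$. It arises when a rapid succession of new controls passes a large weight from one observation to the next, until that weight meets a large error.

Two remedies are available. One is to add the controls in boundedly many batches each time the sample doubles, as in Theorem 2.1(i). The other is to use $C_n^{(D)}$, which reacts when a heavily weighted observation has a large residual. All these results are asymptotic, and we make no claim about small samples.

## 7 Appendix. Preliminary Lemmas

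LEMMA A.1. *Let $E_0\subset\cdots\subset E_T$ and $F_0\subset\cdots\subset F_T$ be subspaces of a Euclidean space, where $T\ge1$. Suppose that $|f'g|\le\rho|f||g|$ for all $t$, $f\in F_t$ and $g\in E_t^\perp$. Let $u_t$ be the projection of a vector $x$ on $E_t\cap F_t^\perp$. If $0<s<1/2$ and $\cos\pi s>\rho$, then*
$$\sum_{t=1}^T|u_t-u_{t-1}|^2\le K(s,\rho)\,T^{1-2s}|x|^2 .$$

PROOF. The orthogonal complement of $E_t\cap F_t^\perp$ is $F_t+E_t^\perp$. Hence $x=u_t+f_t+g_t$ with $f_t\in F_t$ and $g_t\in E_t^\perp$. Extend the sequences $u,f,g$ by zero to all integers $t$, and put $\bar x=u+f+g$.

Write $(1-z)^s=\sum_{k\ge0}b_kz^k$. On square summable sequences of vectors, define an operator and its adjoint by
$$(Bv)_t=\sum_kb_kv_{t-k},\qquad (B^*v)_t=\sum_kb_kv_{t+k}.$$
The Fourier multiplier of $B$ is $(1-e^{\mathrm i\phi})^s$, whose argument is at most $\pi s/2$ in absolute value. Put $[v]=\|Bv\|=\|B^*v\|$. Parseval's identity gives

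$$\langle v,B^2v\rangle\ge\cos(\pi s)\,[v]^2.\tag{A.1}$$

Let $0\le t\le T$. By the nesting, $(Bf)_t$ and $(B^2f)_t$ belong to $F_t$, while $(B^*g)_t$ and $(B^{*2}g)_t$ belong to $E_t^\perp$. Moreover, $Bf$ vanishes for $t<0$ and $B^*g$ vanishes for $t>T$. Therefore
$$\langle u,B^2f\rangle=\langle u,B^{*2}g\rangle=0,\qquad |\langle g,B^2f\rangle|=|\langle B^*g,Bf\rangle|\le\rho[f][g].$$

Take the inner product of $\bar x=u+f+g$ first with $B^2f$ and then with $B^{*2}g$. By (A.1),
$$\cos(\pi s)[f]\le[\bar x]+\rho[g],\qquad \cos(\pi s)[g]\le[\bar x]+\rho[f].$$
Adding these gives $[f]+[g]\le2[\bar x]/(\cos\pi s-\rho)$, and so $[u]\le K[\bar x]$.

The sequence $\bar x$ equals $x$ on $\{0,\ldots,T\}$ and zero elsewhere. Hence
$$[\bar x]^2\le\frac{|x|^2}{2\pi}\int_{-\pi}^{\pi}|\phi|^{2s}\min\Big(T+1,\frac{\pi}{|\phi|}\Big)^2d\phi\le KT^{1-2s}|x|^2 .$$
Finally, $|1-e^{\mathrm i\phi}|^2\le4|1-e^{\mathrm i\phi}|^{2s}$ implies $\sum_t|u_t-u_{t-1}|^2\le4[u]^2$. This proves the lemma.

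The next lemma is standard chaining; for the moment version see Pisier (1983).

LEMMA A.2. *Let $W$, $W_l$, $D$, $r$ and $R_l$ be as in Section 2.*

*(a) Under Assumption 3, if $r<q$, then*
$$ER_l(e)^q\le KD2^{-l(q-r)},\qquad E\max_{w\in W}|w'e|^q\le KD .$$

*(b) Let $\varepsilon$ have independent coordinates with $E\exp(t\varepsilon_i)\le\exp(a^2t^2/2)$ for all real $t$. Then, for $x\ge1$,*
$$P\big(R_l(\varepsilon)>Ka2^{-l}\sqrt{x+l}\big)\le KDe^{-x-l}.$$

PROOF. The vector $w-w^{(l)}$ is a sum of one link from each level $t\ge l$. There are at most $D2^{r(t+1)}$ links of level $t$.

For (a), the Marcinkiewicz–Zygmund and Minkowski inequalities give $E|v'e|^q\le K|v|^q$. So the maximum of $|v'e|$ over the links of level $t$ has $L^q$ norm at most $KD^{1/q}2^{-t(1-r/q)}$. Sum over $t\ge l$. For the second bound, take $l=0$ and add the contribution of $W_0$.

For (b), a link $v$ of level $t$ satisfies
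$$P\Big(|v'\varepsilon|>a2^{-t}\sqrt{2x+2(r+1)t}\Big)\le2e^{-x-(r+1)t}.$$
Sum these thresholds over $t\ge l$, and sum the probabilities over all links of these levels.

The following inequality is a known consequence of symmetrization; see de la Peña, Lai and Shao (2009).

LEMMA A.3. *Let $Y_1,\ldots,Y_n$ be independent, with $b^2=\sum EY_i^2<\infty$. For $x>0$,*
$$P\Big(\Big|\sum(Y_i-EY_i)\Big|>2b+x\Big[2b+\Big(\sum Y_i^2\Big)^{1/2}\Big]\Big)\le4e^{-x^2/2}.$$

PROOF. Let $Y^*$ be an independent copy of $Y$. With probability at least $1/2$, both $|\sum(Y_i^*-EY_i)|\le2b$ and $\sum Y_i^{*2}\le4b^2$ hold. Together with the event in the lemma, these imply
$$\Big|\sum(Y_i-Y_i^*)\Big|>x\Big(\sum(Y_i-Y_i^*)^2\Big)^{1/2}.$$
Given the values $|Y_i-Y_i^*|$, Hoeffding's inequality bounds the probability of this by $2e^{-x^2/2}$.

LEMMA A.4. *Under Assumption 3, almost surely, $0<\liminf S/n\le\limsup S/n<\infty$.*

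PROOF. For large $n$, $S=|Qe|^2$, where $Q$ is a nonrandom projection of rank at least $cn$. The strong law holds for independent variables with bounded moments of some order above $1$ (Chung, 1974). Applied to $e_i^2$, it gives the upper bound.

For the lower bound, write $e=e^\flat+e^\sharp$, where $e_i^\flat$ is $e_i1(|e_i|\le A)$ minus its mean. The same strong law gives
$$\limsup|e^\sharp|^2/n\le\tau^qA^{2-q}\quad\text{a.s.}$$
For large $A$ we have $E|Qe^\flat|^2\ge c\nu^2n/2$.

By the moment inequality for quadratic forms of Whittle (1960), the fourth central moment of $|Qe^\flat|^2$ is at most $K_A(\operatorname{tr}Q^2)^2\le K_An^2$. The Borel–Cantelli lemma then gives $\liminf|Qe^\flat|^2/n\ge c\nu^2/2$ a.s. For large $A$, the triangle inequality completes the proof.
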